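\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[paper=letterpaper,margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{fact}[thm]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hl}{H_{\mathrm{loc}}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\xhdr}[1]{\paragraph*{#1.}}

\title{Weighted Rooney Rules Are Nearly Optimal\\ Against Every Family of Bounded Implicit Biases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kleinberg and Raghavan showed that the Rooney Rule, which reserves a place on a shortlist for a disadvantaged group, can raise the quality of the finalists chosen by a biased committee. They also suggested viewing the Rule as one option in a delegation problem. This leaves open how much the best procedure can recover, particularly when the organization does not know whom the bias affects.

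We answer this up to a logarithmic factor. A committee chooses $k\le n/2$ of $n$ candidates with independent power law potentials, and its bias is an unknown member of an \emph{arbitrary} known family of distortions of bounded strength. We define a number $H$ from the metric entropy of the family, and construct a system of weighted quotas whose expected loss is at most the value of $O(H+\ln k)$ borderline finalists. Conversely, if the committee maximizes its perceived payoff, then every mechanism, even one with lotteries and payments, loses $\Omega(H/\ln k)-1$ against some bias in the same family. So for each family, quotas are optimal up to a factor and an additive term of $O(\ln k)$, and the fraction of utility lost can be made to vanish exactly when the entropy is $o(k)$. The bounds match up to constants for biases that are Lipschitz in the candidates' features. For compounding bias against $m$ overlapping groups, the loss is $O(m\ln(mk))$ finalists, although there may be $2^m$ intersections. Both bounds follow from one exponential inequality for optimal choice from an arbitrary menu.
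\end{abstract}

\section{Introduction}

A committee that undervalues some applicants without realizing it will pass over people it would have wanted to hire. An organization that depends on the committee's judgment cannot simply redo the evaluations, but it can restrict the shortlists that the committee may submit. The best-known restriction is the \emph{Rooney Rule}, under which the shortlist must include a member of a designated group.

Kleinberg and Raghavan \cite{KR} gave a model in which the effect of this restriction can be calculated. Candidates have independent power law potentials, and the committee perceives the potentials of one group as divided by a constant. They determined when reserving one place increases the expected total potential of the finalists. In closing, they asked about reserving more places, and proposed a connection to optimal delegation, where a principal may restrict a better-informed agent in any way she likes. Here we take up the question that this connection raises: \emph{what is the smallest loss that any procedure can guarantee, and do rules like the Rooney Rule attain it?}

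\xhdr{From one group to many}
For a single known group, a proportional quota does very well. Celis, Mehrotra and Vishnoi \cite{CMV} proved that it recovers almost all of the utility when potentials are uniform. They also introduced a model with $m$ overlapping groups whose bias factors multiply. In that model, Mehrotra, Pradelski and Vishnoi \cite{MPV} showed that quotas on the individual groups can lose a constant fraction of the utility, while quotas on all $2^m$ intersections recover almost everything in a large enough selection, however strong the bias. Other extensions treat unequal noise \cite{EGGL} and committees that learn over time \cite{CHMV}.

The guarantees in \cite{CMV,MPV} rest on dividing the candidates into cells within which the committee ranks correctly, and giving each cell its share of the places. That approach needs more places than cells. It does not apply when there are many attributes, when the bias varies with a continuous feature such as age, or when the affected group is one of many overlapping possibilities. Work on multi-group fairness \cite{HKRR,KNRW} handles rich collections of groups in prediction, and Oesterling et al.\ \cite{MPR} require a selected set to be representative with respect to a whole class of functions. Our constraints have a similar form to theirs. Their objective is representation itself, whereas ours is the hidden quality of the people chosen.

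\xhdr{Delegation}
To say that a rule is close to the best possible, we must compare it with all other procedures. This is the subject of delegation theory \cite{Hol,AM}. Jackson and Sonnenschein \cite{JS} showed that quotas linking many decisions can overcome incentive constraints in the limit, and Ball and Kattwinkel \cite{BK} studied their finite-sample performance. Frankel showed that quotas can be max-min optimal when little is known about the agent's preferences \cite{Fr14}, and that a cap on a weighted average is optimal for a known constant bias in a Gaussian model \cite{Fr16}; each of our constraints is analogous to such a cap. Kleiner \cite{Kl} gives optimality conditions in many dimensions, and Alonso, Gan and Hu \cite{AGH} show that convex delegation sets are max-min optimal under rich uncertainty about the agent's trade-offs. We are not aware of earlier work that determines the size of the optimal loss for an arbitrary family of possible biases.

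\subsection{A Model of Selection with Unknown Bias}

\xhdr{Candidates}
There are $n$ candidates, and a \emph{shortlist} is a set of $k$ of them, where $2\le k\le n/2$. As in \cite{KR}, the potentials $v_1,\dots,v_n$ are independent, with $\Pr[v_i>x]=x^{-(1+\delta)}$ for $x\ge1$ and a fixed $\delta>0$. The \emph{cutoff} $t=(n/k)^{1/(1+\delta)}$ is the level exceeded by $k$ candidates in expectation. We think of it as the value of one borderline finalist.

\xhdr{Biases}
Fix $\beta>1$. A \emph{bias} is a tuple $b=(b_1,\dots,b_n)$ of functions on $[0,\infty)$ such that
\begin{equation}\label{eq:bias}
b_i(0)=0\qquad\text{and}\qquad (y-x)/\beta\le b_i(y)-b_i(x)\le y-x\quad\text{for all }x\le y .
\end{equation}
The committee gives candidate $i$ the \emph{score} $b_i(v_i)$. A bias is \emph{multiplicative} if each $b_i$ is multiplication by a number in $[1/\beta,1]$; in \cite{KR} this number is $1/\beta$ on one group and $1$ on the other. The organization knows a nonempty family $\B$ of biases that contains the true one. We assume nothing else about $\B$.

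\xhdr{Quotas and mechanisms}
A \emph{quota system} consists of weight vectors $w^1,\dots,w^m\in[0,1]^n$ and integers $\ell_1,\dots,\ell_m$. It allows a shortlist $S$ if
\[
\sum_{i\in S}w^j_i\ge \ell_j\qquad\text{for every }j,
\]
and the committee submits an allowed shortlist of largest total score. The Rooney Rule is the case in which $m=1$, $\ell_1=1$, and $w^1$ is the indicator of a group.

A \emph{mechanism} is any nonempty set of pairs $(p,\tau)$, where $p\in[0,1]^n$, $\sum_ip_i\le k$, and $\tau\in\R$. Here $p_i$ is the probability that $i$ becomes a finalist, and $\tau$ is a charge to the committee. The committee picks a pair maximizing $\sum_ip_ib_i(v_i)-\tau$. We require the maximum to be attained, and allow any measurable way of breaking ties. This covers procedures with messages, several rounds and coin flips, since each strategy in such a procedure yields selection probabilities and an expected charge.

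The \emph{loss} of a mechanism under $b$ is
\[
\frac1t\;\E\Big[\max_{|S|=k}\sum_{i\in S}v_i-\sum_ip_iv_i\Big],
\]
where $p$ is the committee's choice. Thus loss is counted in borderline finalists, and payments do not enter it. The best shortlist has expected value $\Theta(kt)$, so a loss of $x$ is a fraction $\Theta(x/k)$ of the available utility. We write $\Opt(\B)$ for the infimum, over mechanisms, of the worst loss over $b\in\B$.

\subsection{Main Questions and Results}

It turns out that what matters about a bias is how it treats borderline candidates. Define the \emph{handicap vector} $a^b\in[0,1-1/\beta]^n$ by
\[
a^b_i=1-b_i(t)/t .
\]
The distance between $b$ and $b'$ is $\|a^b-a^{b'}\|$, where $\|x\|^2=\frac1n\sum_ix_i^2$. Let $N(\eps)$ be the least size of a subset of $\B$ that comes within distance $\eps$ of every member of $\B$. Let $M(r)$ be the largest size of a subset of $\B$ whose pairwise distances all lie in $[r,4r]$. Put
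\[
H=1+\inf_{\eps>0}\big(k\eps^2+\ln N(\eps)\big),\qquad
\Hl=\max\Big\{1,\ \sup_{r>0}\min\{kr^2,\ln M(r)\}\Big\}.
\]
Quantities of this form govern minimax rates of estimation from $k$ samples \cite{LC,Bi,YB}. They govern our problem too, although the organization observes no data.

Throughout, $c$ and $C$ are positive constants that may change from line to line. Unless we say otherwise, they and the constants in asymptotic notation depend only on $\beta$ and $\delta$.

\begin{thm}\label{thm:upper}
For every family $\B$, there is a quota system whose loss is at most $C(H+\ln k)$ under every $b\in\B$. It has at most $e^{H}$ constraints, and it forbids at most a $1/k$ fraction of all shortlists.
\end{thm}

In particular, this system changes the decision of an unbiased committee with probability at most $1/k$. Our converse holds for each family separately.

\begin{thm}\label{thm:lower}
For every family $\B$,
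\[
1+\Opt(\B)\ge c\,\Hl\qquad\text{and}\qquad \Hl\ge \frac{c\,H}{\ln(2+k/H)} .
\]
\end{thm}

Together these answer the question above.

\begin{thm}\label{thm:main}
For every family $\B$, some quota system has loss at most $C\,(1+\Opt(\B))\ln k$ under every $b\in\B$. Moreover, along any sequence of instances with $\beta,\delta$ fixed and $k\to\infty$, the following are equivalent:
\begin{enumerate}
\item[(a)] some mechanism has worst-case loss $o(k)$;
\item[(b)] some quota system has worst-case loss $o(k)$;
\item[(c)] $\ln N(\eps)=o(k)$ for every fixed $\eps>0$.
\end{enumerate}
\end{thm}

\xhdr{Particular families}
Finding the cost of a given kind of bias now comes down to a covering calculation.

\begin{thm}\label{thm:examples}\leavevmode
\begin{enumerate}
\item[(a)] \emph{Compounding bias.} Fix any $m$ groups and $1\le s\le m$. Suppose that at most $s$ unknown groups have unknown multipliers below $1$, and that a candidate's multiplier is the product of those of her groups and is at least $1/\beta$. Then some quota system has loss $O(s\ln(mk))$.
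\item[(b)] \emph{Smooth bias.} Suppose that the candidates' features form a regular grid in $[0,1]^d$, and that the multiplier is an unknown $1$-Lipschitz function from $[0,1]^d$ to $[1/\beta,1]$. For large $k$ we have $\Opt(\B)=\Theta(k^{d/(d+2)})$, and a quota system attains this order. Here the constants also depend on $d$.
\item[(c)] \emph{Both ends of the range occur.} For infinitely many $k$ there are two families, both with $H=\Theta(\sqrt k\ln k)$, whose optimal losses are $\Theta(\sqrt k)$ and $\Theta(\sqrt k\ln k)$.
\end{enumerate}
\end{thm}

Part (a) with $s=m$ is the bias model of \cite{CMV,MPV}, restricted to bounded total bias. It shows that a number of places nearly linear in $m$ suffices to recover almost all of the utility. Unlike the guarantee of \cite{MPV}, ours weakens as $\beta$ grows. Part (c) shows that no function of $H$ and $k$ determines $\Opt(\B)$ more closely than the logarithmic range in our theorems.

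The organization need not commit to a single family. Theorem~\ref{thm:oracle} takes any finite list of hypotheses about the bias, with prior weights $\pi_j$, and gives one quota system that loses $O(\ln(k/\pi_j))$ when hypothesis $j$ is correct. Beyond an overhead of $O(\ln k)$, each bit needed to describe the bias therefore costs at most a constant number of finalists.

\xhdr{Other distributions}
The proofs use only three simple properties of the power law. In Section~\ref{sec:other} we state the results for all distributions with these properties, including ones that differ between candidates.

\subsection{An Illustrative Special Case: One Unknown Group}\label{sec:special}

Suppose that there are $m$ overlapping groups $G_1,\dots,G_m$, and that the committee scales down the potentials in one of them. A natural rule gives each group its proportional share, less a margin of order $\sqrt{k\ln (mk)}$, so that the truly best shortlist is very likely to be allowed. But the committee can use up the margin of the affected group, and comparing its choice with the best shortlist bounds the loss only by a multiple of that margin.

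We set the quotas differently. Start with every quota at zero. Whenever raising some quota by one would newly forbid less than a $1/(mk(k+1))$ fraction of all shortlists, raise it. When this process stops, most shortlists are still allowed. Also, for each $j$, the allowed shortlists that meet quota $j$ \emph{exactly} make up at least a $1/(mk(k+1))$ fraction of all shortlists.

A concentration inequality shows that a collection of this size contains a shortlist $S'$ that is, in expectation, within $O(\ln(mk))$ finalists of the best one. Now suppose that $G_j$ is the affected group. The committee likes its own choice $S$ at least as much as $S'$. This cannot be because $S$ has fewer members of $G_j$, since $S'$ already has the fewest allowed. So $S$ must be good on its merits. Theorem~\ref{thm:oracle} makes this precise: ordinary unweighted quotas, set without knowledge of $\beta$ or $\delta$, lose $O(\ln(mk))$ finalists.

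\subsection{A Bias That Can Be Detected but Not Removed}

Suppose further that each group has size $n/2$, that any two differ in at least $n/4$ candidates, and that the affected group's multiplier is exactly $1/\beta$. The distances between these $m$ biases lie in $[r,2r]$ for $r=(1-1/\beta)/2$. Theorem~\ref{thm:lower} gives $1+\Opt(\B)\ge c\min\{k,\ln m\}$, so the bound above has the right order when $k\le m\le e^k$ and $k$ is large.

This lower bound does not decrease with $n$. Yet for large $n$ the scores reveal the bias. Only affected candidates can score below $1$, and each wrong group omits at least $n/8$ affected candidates. Someone who saw all the scores could therefore identify the group, and then the best shortlist, with error probability at most $m\beta^{-(1+\delta)n/8}$.

The loss comes from incentives. A committee that believes its own scores regards a correction as an error, and will report in whatever way gets it the outcome it thinks best. Our lower bound concerns such a committee. It does not apply to one that hands over its scores regardless of how they will be used.

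\section{Unknown Bias with Power Law Distributions}\label{sec:pl}

\subsection{Preliminaries}

We rescale potentials, scores and charges so that $t=1$, which preserves \eqref{eq:bias}. We identify sets of candidates with their indicator vectors, and write
\[
\xi_i=\ind{v_i>1},\qquad q_i=\E\xi_i,\qquad D_i=|v_i-1| .
\]
Then $\sum_iq_i=k$ and $k\|x\|^2=\sum_iq_ix_i^2$. Every $q_i$ equals $k/n$ here, but we keep the index for use in Section~\ref{sec:other}.

\begin{dfn}\label{dfn:regular}
Let $\kappa\ge2$. Independent nonnegative potentials are \emph{$\kappa$-regular} if, for every $i$, we have $0<q_i\le1/2$ and
\begin{enumerate}
\item[(R1)] on $[1-1/\kappa,1+1/\kappa]$, the variable $v_i$ has a density lying between $q_i/\kappa$ and $\kappa q_i$;
\item[(R2)] $\E(v_i-1)_+\le\kappa q_i$;
\item[(R3)] $\Pr[v_i>1/(2\beta)]\le\kappa q_i$.
\end{enumerate}
\end{dfn}

\begin{fact}\label{fact:regular}
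The rescaled power law is $\kappa$-regular for every $\kappa\ge\max\{4(1+\delta),\,1/\delta,\,(2\beta)^{1+\delta}\}$.
\end{fact}

\begin{proof}
We have $\Pr[v_i>x]=\min\{1,q_ix^{-(1+\delta)}\}$, which gives (R3) and $\E(v_i-1)_+=q_i/\delta$. On the interval in (R1) we have $1/2\le x^{2+\delta}\le2$. So this interval lies in the support, and the density $(1+\delta)q_ix^{-(2+\delta)}$ is between $q_i/2$ and $2(1+\delta)q_i$ there.
\end{proof}

We measure a selection $p\in[0,1]^n$ by its \emph{misplacement}
\[
L(p)=\sum_iD_i\,|p_i-\xi_i|=\sum_i\big[(v_i-1)_+-p_i(v_i-1)\big].
\]
If $S^*$ is the best shortlist, then
\begin{equation}\label{eq:loss}
v\cdot S^*-v\cdot p=L(p)-L(S^*)+\Big(k-\sum_ip_i\Big).
\end{equation}
So the loss of a quota system is at most $\E L(p)$. By the next lemma, proved in Appendix~\ref{app:lemmas}, the loss of any mechanism is at least $\E L(p)-C$.

\begin{lemma}\label{lem:best}
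$\E L(S^*)\le C$.
\end{lemma}

The committee's version of misplacement is $L_b(p)=\sum_i|b_i(v_i)-b_i(1)|\,|p_i-\xi_i|$. By \eqref{eq:bias}, $L/\beta\le L_b\le L$. Since $b_i(v_i)-b_i(1)$ has the same sign as $v_i-1$,
\begin{equation}\label{eq:score}
\sum_ip_ib_i(v_i)=\sum_ip_i-a^b\cdot p-L_b(p)+\sum_i\big(b_i(v_i)-b_i(1)\big)_+ .
\end{equation}
The last sum does not depend on $p$.

Both of our bounds rest on the following inequality. Set $\lambda=1/(4\kappa^3)$ and $K=4\kappa^4$.

\begin{thm}\label{thm:exp}
Let $\mathcal A$ be a nonempty set of pairs $(p,g)\in[0,1]^n\times\R$ with $g$ bounded above, and let
$\Phi_\theta=\sup_{(p,g)\in\mathcal A}\,[\,g-\theta L(p)\,]$. Then
\[
\ln\E\, e^{\lambda\Phi_K}\le\lambda\,\E\,\Phi_1 .
\]
\end{thm}

The proof is in Appendix~\ref{app:exp}. The form of the inequality and the method of proving it one coordinate at a time are modeled on Maurey's property $(\tau)$ \cite{Mau}, on transport inequalities \cite{Mar,Tal}, and on the comparison of infimum convolutions in \cite{BGL}. Taking $g=0$ and noting that $L(\xi)=0$, we obtain, for every nonempty collection $T$ of sets,
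\begin{equation}\label{eq:conc}
\E\min_{S\in T}L(S)\le\frac1\lambda\ln\frac1{\Pr[\xi\in T]} .
\end{equation}

\subsection{Setting the Quotas}

Let $\mu$ be the law of $\xi$ conditioned on $|\xi|=k$, which here is the uniform distribution on shortlists. The integer $k$ is the mean of $|\xi|$ and hence a most likely value; this holds for any sum of independent Bernoulli variables \cite{Dar}. Markov's inequality gives $\Pr[|\xi|<2k]\ge1/2$, and so
\begin{equation}\label{eq:mode}
\Pr[|\xi|=k]\ge\frac1{4k}.
\end{equation}

\begin{lemma}\label{lem:tight}
Let $w^1,\dots,w^m\in[0,1]^n$, and let $\pi_1,\dots,\pi_m$ be positive with sum at most $1$. There are integers $\ell_j\in\{0,\dots,k\}$ such that the allowed shortlists $\F$, and the sets $T_j=\{S\in\F: w^j\cdot S<\ell_j+1\}$, satisfy
\[
\mu(\F)\ge1-\frac1k\qquad\text{and}\qquad\mu(T_j)\ge\frac{\pi_j}{k(k+1)}\quad\text{for every }j .
\]
\end{lemma}

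\begin{proof}
Start with all $\ell_j=0$. While some $j$ has $\mu(T_j)<\pi_j/(k(k+1))$, increase $\ell_j$ by one. This removes exactly $T_j$ from $\F$. As long as every $\ell_j$ is at most $k+1$, the total measure removed is at most $\sum_j\pi_j/k\le1/k$, so $\F$ is nonempty. But $\ell_j=k+1$ would make $\F$ empty. Hence no $\ell_j$ reaches $k+1$, and the process stops within $mk$ steps.
\end{proof}

The next theorem is the general form of the argument in Section~\ref{sec:special}.

\begin{thm}\label{thm:oracle}
Under every bias $b$, the quota system of Lemma~\ref{lem:tight} has loss at most
\[
C\min_{j}\ \min_{0\le\gamma\le1-1/\beta}\Big(k\,\|a^b-\gamma w^j\|^2+\ln\frac k{\pi_j}\Big).
\]
\end{thm}

\begin{proof}
Fix $j$ and $\gamma$. Let $h=a^b-\gamma w^j$ and $\Lambda(p)=L_b(p)+h\cdot(p-\xi)$. By \eqref{eq:score}, the committee's choice $S$ minimizes $\gamma w^j\cdot S+\Lambda(S)$ over $\F$. Let $S'$ minimize $L$ over $T_j$. Since $w^j\cdot S'<\ell_j+1\le w^j\cdot S+1$,
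\begin{equation}\label{eq:compare}
\Lambda(S)\le\Lambda(S')+1 .
\end{equation}

We next compare $\Lambda$ with $L$. Put
\[
e_i=|h_i|\,\ind{D_i\le2\beta|h_i|\text{ and }v_i>1/(2\beta)},\qquad R=\sum_ie_i .
\]
Write $\Lambda(p)=\sum_iz_i|p_i-\xi_i|$, where $z_i=|b_i(v_i)-b_i(1)|+(1-2\xi_i)h_i$. We claim that
\begin{equation}\label{eq:z}
D_i/(2\beta)-e_i\le z_i\le2D_i+e_i .
\end{equation}
We always have $D_i/\beta-|h_i|\le z_i\le D_i+|h_i|$. This gives \eqref{eq:z} if $D_i>2\beta|h_i|$ or $e_i=|h_i|$. In the remaining case $v_i\le1/(2\beta)$. Then $D_i\in[1/2,1]$ and
\[
z_i=1-\gamma w^j_i-b_i(v_i)\in[1/(2\beta),1],
\]
because $\gamma w^j_i\le1-1/\beta$ and $0\le b_i(v_i)\le v_i$. So \eqref{eq:z} holds here as well.

It follows that $L/(2\beta)-R\le\Lambda\le2L+R$ on $[0,1]^n$. With \eqref{eq:compare}, this gives
\begin{equation}\label{eq:final}
L(S)\le2\beta\,\big(2L(S')+2R+1\big).
\end{equation}
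By \eqref{eq:conc}, \eqref{eq:mode} and Lemma~\ref{lem:tight},
\[
\E L(S')\le\frac1\lambda\ln\frac{4k^2(k+1)}{\pi_j}.
\]
If $2\beta|h_i|\le1/\kappa$, the event in the definition of $e_i$ has probability at most $4\beta\kappa q_i|h_i|$, by (R1). Otherwise it has probability at most $\kappa q_i\le2\beta\kappa^2q_i|h_i|$, by (R3). Hence $\E R\le4\beta\kappa^2k\|h\|^2$. Taking expectations in \eqref{eq:final} and using \eqref{eq:loss} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $\eps$ with $k\eps^2+\ln N(\eps)\le H$, and an $\eps$-cover $b^1,\dots,b^m$ with $m=N(\eps)$. Apply Lemma~\ref{lem:tight} with $w^j=a^{b^j}/(1-1/\beta)$ and $\pi_j=1/m$, and take $\gamma=1-1/\beta$ in Theorem~\ref{thm:oracle}.
\end{proof}

\xhdr{What the organization needs to know}
For multiplicative biases, neither the weights nor the quotas depend on $\delta$. Also, the process in Lemma~\ref{lem:tight} needs each $\mu(T_j)$ only to within a small constant multiple of its threshold, at the cost of a constant factor in the lower bound on $\mu(T_j)$. With $\pi_j=1/m$, suitable quotas can therefore be found with high probability in time polynomial in $n$ and $m$, by sampling random shortlists. We make no claim about the cost of the committee's own optimization.

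\subsection{A Lower Bound for All Mechanisms}

The idea of the lower bound is as follows. Suppose that under each bias the committee chooses something close to $\xi$. Among many well-separated biases, there will usually be one that happens to rate this random set far above its average. A committee with that bias could make the same choice from the mechanism and would do unusually well. Theorem~\ref{thm:exp} limits how often that can happen.

The first step needs a form of Sudakov's minoration. The version for symmetric signs is due to Talagrand (see \cite{LT}). Our variables are not symmetric, so we give a proof in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:sudakov}
Let $h^1,\dots,h^m\in[-1,1]^n$ have pairwise distances at least $r$, where $m\ge2$ and $\ln m\le kr^2$. Then, with $c_1=1/(320e^4)$,
\[
\E\max_j\,h^j\cdot(\xi-q)\ge c_1r\sqrt{k\ln m}.
\]
\end{lemma}

\begin{thm}\label{thm:packing}
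There is a constant $c_0\in(0,1]$ with the following property. Let $\Pc$ be a set of $m$ biases with pairwise distances in $[r,4r]$, where $m\ge4$ is even and $\ln m\le c_0kr^2$. Then for every mechanism, the committee's choice satisfies $\E L(p)\ge c\ln m$ under at least half of the biases in $\Pc$. This holds even without the restriction $\sum_ip_i\le k$.
\end{thm}

\begin{proof}
For $b\in\Pc$ and a pair $(p,\tau)$ in the mechanism $\M$, let
\[
g_b(p,\tau)=\sum_ip_i-\tau-a^b\cdot(p-q).
\]
This is bounded above, since the committee's maximum is finite. By \eqref{eq:score}, a committee with bias $b$ maximizes $g_b-L_b$. Define
\[
u_b=\E\sup_\M\,(g_b-L),\qquad\Psi_b=\sup_\M\,(g_b-KL)-u_b .
\]
Theorem~\ref{thm:exp} says that $\E e^{\lambda\Psi_b}\le1$. By Jensen's inequality,
\begin{equation}\label{eq:psi}
\E\max_{b\in\Pc}\Psi_b\le\frac{\ln m}\lambda .
\end{equation}

Let $\Qc$ consist of the $m/2$ biases with the smallest values of $u_b$. Fix $b\in\Pc\setminus\Qc$, and let $(p,\tau)$ be the committee's choice under $b$. Since $0\le L_b\le L$,
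\[
g_b(p,\tau)\ge\sup_\M\,(g_b-L_b)\ge\sup_\M\,(g_b-L),
\]
and so $\E g_b(p,\tau)\ge u_b$. For $b'\in\Qc$ and $h=a^b-a^{b'}$, we evaluate the supremum in $\Psi_{b'}$ at this same pair. As $u_{b'}\le u_b$, this gives
\[
\Psi_{b'}\ge g_b(p,\tau)-u_b+h\cdot(p-q)-KL(p).
\]
From now on $h$ ranges over these $m/2$ difference vectors. Maximizing, taking expectations and using \eqref{eq:psi}, we get
\begin{equation}\label{eq:incentive}
\E\max_h\,h\cdot(p-q)\le K\,\E L(p)+\frac{\ln m}\lambda .
\end{equation}

We now replace $p$ by $\xi$ on the left. For any $\theta\ge\kappa$,
\[
h\cdot(\xi-p)\le\theta L(p)+Y_h,\qquad\text{where }Y_h=\sum_i|h_i|\,\ind{D_i<|h_i|/\theta}.
\]
By (R1), $\E Y_h\le2\kappa k\|h\|^2/\theta\le32\kappa kr^2/\theta$. The summands of $Y_h$ are independent and lie in $[0,1]$, so $\ln\E e^{Y_h}\le2\,\E Y_h$. Therefore $\E\max_hY_h\le\ln m+64\kappa kr^2/\theta$.

Put $x=r\sqrt{k/\ln m}$, so that $x\ge c_0^{-1/2}$. Since $\ln(m/2)\ge\frac12\ln m$, Lemma~\ref{lem:sudakov} and \eqref{eq:incentive} give
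\[
\frac{c_1}2\,x\ln m\le\E\max_h\,h\cdot(\xi-q)\le(K+\theta)\,\E L(p)+\Big(1+\frac1\lambda+\frac{64\kappa x^2}\theta\Big)\ln m .
\]
Take $\theta=512\kappa x/c_1$, and choose $c_0$ so small that $1+1/\lambda\le c_1c_0^{-1/2}/8$. The last bracket is then at most $c_1x/4$. As $x\ge1$, we conclude that
\[
\E L(p)\ge\frac{c_1x\ln m}{4(K+\theta)}\ge\frac{c_1\ln m}{4(K+512\kappa/c_1)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $r$, and let $y=\min\{kr^2,\ln M(r)\}$. If $c_0y\ge\ln8$, choose an even $m$ between $e^{c_0y}/2$ and $e^{c_0y}$. There are $m$ biases in $\B$ to which Theorem~\ref{thm:packing} applies. With \eqref{eq:loss} and Lemma~\ref{lem:best}, it gives $\Opt(\B)\ge cy-C$. We also have $\Opt(\B)\ge0$. So $1+\Opt(\B)\ge c\max\{1,y\}$ for every value of $y$, which is the first claim.

For the second claim, consider the members of $\B$ within distance $2r$ of a given member. A maximal subset of them with pairwise distances at least $r$ has size at most $M(r)$, and covers them at radius $r$. Hence $N(r)\le M(r)N(2r)$. Let $r_0=\sqrt{2\Hl/k}$. For $r\ge r_0$ we have $kr^2>\Hl$, and therefore $\ln M(r)\le\Hl$. We also have $N(r)=1$ for $r\ge1$. Doubling the radius repeatedly from $r_0$ gives
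\[
H\le1+kr_0^2+\ln N(r_0)\le C\Hl\ln(2+u),\qquad\text{where }u=k/\Hl\ge1 .
\]
This implies $k/H\ge c\sqrt u$, so $\ln(2+u)\le C\ln(2+k/H)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:lower} gives $H\le C(1+\Opt(\B))\ln k$, so the first statement follows from Theorem~\ref{thm:upper}. Since $N$ is nonincreasing, (c) is equivalent to $H=o(k)$. Thus (c) implies (b) by Theorem~\ref{thm:upper}, and (b) clearly implies (a). If (c) fails, then $H/k$ is bounded away from zero along a subsequence, and Theorem~\ref{thm:lower} shows that (a) fails.
\end{proof}

Theorem~\ref{thm:examples} is proved in Appendix~\ref{app:examples}.

\section{Unknown Bias with Other Distributions}\label{sec:other}

Now let the potentials be independent and nonnegative, with known distributions that may differ between candidates. Suppose that $t>0$ satisfies $\sum_iq_i=k$, where $q_i=\Pr[v_i>t]$. Define loss and handicap using this $t$, and define $H$ and $\Hl$ using the norm $\|x\|^2=\frac1k\sum_iq_ix_i^2$. Each candidate now counts in proportion to her chance of exceeding the cutoff.

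\begin{thm}\label{thm:general}
If the variables $v_i/t$ are $\kappa$-regular, then Theorems~\ref{thm:upper}, \ref{thm:lower}, \ref{thm:main} and~\ref{thm:oracle} hold with $\kappa$ in the role of $\delta$. The fraction of forbidden shortlists is measured by $\mu$.
\end{thm}

\begin{proof}
The proofs of these theorems and their lemmas use only Definition~\ref{dfn:regular} and the identities $\sum_iq_i=k$ and $k\|x\|^2=\sum_iq_ix_i^2$.
\end{proof}

By the proof of Fact~\ref{fact:regular}, this covers power laws with different scales and exponents, provided that every $q_i\le1/2$ and the parameters $\delta_i$ stay in a compact subset of $(0,\infty)$. It also covers selecting a fixed fraction $k/n\le1/2$ from any fixed distribution that has a finite mean and a continuous positive density near the cutoff. The uniform distribution is an example. For bounded distributions with $k/n\to0$, the parameter $\kappa$ is unbounded, and we do not obtain a characterization.

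\section{Conclusion}

For biases of bounded strength, the unavoidable cost of relying on a biased committee is determined, up to logarithmic terms, by how much information it takes to describe the committee's treatment of borderline candidates. Weighted versions of the Rooney Rule come this close to the best mechanism for every family of biases. The levels of the quotas are central to the argument: each is raised until a noticeable fraction of shortlists only just meet it.

Several questions remain. Theorem~\ref{thm:examples}(c) rules out a constant-factor formula in terms of $H$, but quota systems might still always be within a constant factor of the best mechanism. We have not tried to optimize the dependence on $\beta$, and our bounds say nothing about infinite bias or about the exact optimum for small $k$. Our systems may have exponentially many constraints, and it would be useful to know which families admit short ones. Finally, the lower bound assumes that the committee responds optimally to the mechanism, and a committee that does so only in part might be easier to correct.

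\begin{thebibliography}{99}\small

\bibitem{AGH} R.~Alonso, T.~Gan and J.~Hu. Robust delegation. arXiv:2612.19784, 2026.

\bibitem{AM} R.~Alonso and N.~Matouschek. Optimal delegation. \emph{Review of Economic Studies}, 75, 2008.

\bibitem{BK} I.~Ball and D.~Kattwinkel. Quota mechanisms: finite-sample optimality and robustness. Preprint, 2023.

\bibitem{Bi} L.~Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z.\ Wahrsch.\ Verw.\ Gebiete}, 65, 1983.

\bibitem{BGL} S.~Bobkov, I.~Gentil and M.~Ledoux. Hypercontractivity of Hamilton--Jacobi equations. \emph{J.\ Math.\ Pures Appl.}, 80, 2001.

\bibitem{CHMV} L.~E.~Celis, C.~Hays, A.~Mehrotra and N.~K.~Vishnoi. The effect of the Rooney Rule on implicit bias in the long term. In \emph{FAccT}, 2021.

\bibitem{CMV} L.~E.~Celis, A.~Mehrotra and N.~K.~Vishnoi. Interventions for ranking in the presence of implicit bias. In \emph{FAT*}, 2020. arXiv:2001.08767.

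\bibitem{Cha} S.~Chatterjee. An error bound in the Sudakov--Fernique inequality. Preprint, 2005.

\bibitem{CR} Y.~Chu and M.~Raginsky. Talagrand meets Talagrand: upper and lower bounds on expected soft maxima of Gaussian processes with finite index sets. Preprint, 2025.

\bibitem{Dar} J.~N.~Darroch. On the distribution of the number of successes in independent trials. \emph{Annals of Mathematical Statistics}, 35, 1964.

\bibitem{EGGL} V.~Emelianov, N.~Gast, K.~P.~Gummadi and P.~Loiseau. On fair selection in the presence of implicit variance. In \emph{EC}, 2020.

\bibitem{Fr14} A.~Frankel. Aligned delegation. \emph{American Economic Review}, 104, 2014.

\bibitem{Fr16} A.~Frankel. Delegating multiple decisions. \emph{American Economic Journal: Microeconomics}, 8, 2016.

\bibitem{HKRR} \'U.~H\'ebert-Johnson, M.~Kim, O.~Reingold and G.~Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.

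\bibitem{Hol} B.~Holmstr\"om. On the theory of delegation. In \emph{Bayesian Models in Economic Theory}. North-Holland, 1984.

\bibitem{JS} M.~O.~Jackson and H.~F.~Sonnenschein. Overcoming incentive constraints by linking decisions. \emph{Econometrica}, 75, 2007.

\bibitem{KNRW} M.~Kearns, S.~Neel, A.~Roth and Z.~S.~Wu. Preventing fairness gerrymandering: auditing and learning for subgroup fairness. In \emph{ICML}, 2018.

\bibitem{KR} J.~Kleinberg and M.~Raghavan. Selection problems in the presence of implicit bias. In \emph{ITCS}, 2018. arXiv:1801.03533.

\bibitem{Kl} A.~Kleiner. Optimal delegation in a multidimensional world. arXiv:2208.11835, 2022.

\bibitem{KT} A.~N.~Kolmogorov and V.~M.~Tikhomirov. $\eps$-entropy and $\eps$-capacity of sets in function spaces. \emph{Uspekhi Mat.\ Nauk}, 14, 1959.

\bibitem{LC} L.~Le~Cam. Convergence of estimates under dimensionality restrictions. \emph{Annals of Statistics}, 1, 1973.

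\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{Mar} K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Transactions on Information Theory}, 32, 1986.

\bibitem{Mau} B.~Maurey. Some deviation inequalities. \emph{Geometric and Functional Analysis}, 1, 1991.

\bibitem{MPV} A.~Mehrotra, B.~S.~R.~Pradelski and N.~K.~Vishnoi. Selection in the presence of implicit bias: the advantage of intersectional constraints. In \emph{FAccT}, 2022. arXiv:2202.01661.

\bibitem{MPR} A.~Oesterling, C.~Mayrink Verdun, C.~X.~Long, A.~Glynn, L.~Monteiro Paes, S.~Vithana, M.~Cardone and F.~P.~Calmon. Multi-group proportional representation in retrieval. arXiv:2407.08571, 2024.

\bibitem{Tal} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geometric and Functional Analysis}, 6, 1996.

\bibitem{YB} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 27, 1999.

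\end{thebibliography}

\appendix

\section{Proof of the Exponential Inequality}\label{app:exp}

We begin with a single candidate, and drop the index $i$. Recall that $\lambda=1/(4\kappa^3)=\kappa/K$.

\begin{lemma}\label{lem:one}
Let $W$ be either $(v-1)_+$ or $(1-v)_+$. For every $y\in[0,\infty]$,
\[
\ln\E\, e^{-\lambda\min(y,KW)}\le-\lambda\,\E\min(y,W).
\]
\end{lemma}

\begin{proof}
First let $W=(v-1)_+$ and $T(x)=\Pr[W>x]$. We have
\[
1-\E\, e^{-\lambda\min(y,KW)}=\lambda\int_0^ye^{-\lambda x}\,T(x/K)\,dx .
\]
Since $\ln z\le z-1$, it is enough to show that
\begin{equation}\label{eq:tails}
\int_0^ye^{-\lambda x}\,T(x/K)\,dx\ge\int_0^yT(x)\,dx .
\end{equation}
For $0\le x\le2\kappa$ we have $x/K\le1/\kappa$ and $\min(x,1/\kappa)\ge x/(2\kappa^2)$. So (R1) gives
\[
e^{-\lambda x}\,T(x/K)\ge q(1-\lambda x)^2\ge q(1-2\lambda x)\ge q\Big(1-\frac{\min(x,1/\kappa)}\kappa\Big)\ge T(x).
\]
This proves \eqref{eq:tails} for $y\le2\kappa$. For larger $y$, the left side is at least $\int_0^{2\kappa}q(1-2\lambda x)\,dx\ge\kappa q$, and the right side is at most $\kappa q$ by (R2).

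Now let $W=(1-v)_+$, so that $W\le1$. For $y\ge1$ the right side of the claim is constant and the left side is nonincreasing, so we may assume $y\le1$. After adding $\lambda y$ to both sides, the claim reads
\[
\ln\E\, e^{\lambda(y-KW)_+}\le\lambda\,\E(y-W)_+ .
\]
Let $G(x)=\Pr[W\le x]$. For $0\le x\le1$, (R1) gives $G(x/K)\le q(1+\lambda x)\le qe^{\lambda x}$ and $G(x)\ge q(1+x/\kappa^2)$. Therefore
\begin{align*}
\E\, e^{\lambda(y-KW)_+}-1&=\lambda\int_0^ye^{\lambda(y-x)}G(x/K)\,dx\le\lambda qye^{\lambda y}\le\lambda qy(1+2\lambda y)\\
&\le\lambda qy\Big(1+\frac y{2\kappa^2}\Big)\le\lambda\int_0^yG(x)\,dx=\lambda\,\E(y-W)_+ .
\end{align*}
We again conclude with $\ln z\le z-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Each $\Phi_\theta$ is bounded above and Lipschitz in $v$, so all the expectations exist. We use a form of H\"older's inequality: for independent $X$ and $Y$,
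\begin{equation}\label{eq:holder}
\ln\E_X\, e^{\E_Yf(X,Y)}\le\E_Y\ln\E_X\, e^{f(X,Y)} .
\end{equation}
To see it, subtract $\ln\E_Xe^{f}$ from $f$ and apply Jensen's inequality in $Y$.

\emph{One candidate.} The function $\phi(z)=\sup_{(p,g)\in\mathcal A}(g+pz)$ is finite and convex, with slopes in $[0,1]$. So its right derivative at $z$ is $\Pr[\Delta\le z]$ for some random variable $\Delta\in[-\infty,\infty]$, which we take independent of $v$. Integrating from $0$ gives
\[
\phi(z)-z_+=\phi(0)-\E_\Delta\big[\min(\Delta_+,z_+)+\min(\Delta_-,z_-)\big].
\]
At $z=\theta(v-1)$ the left side equals $\Phi_\theta$. Thus
\[
\Phi_\theta=\phi(0)-\E_\Delta\min(|\Delta|,\theta W_\Delta),
\]
where $W_\Delta=(v-1)_+$ if $\Delta\ge0$ and $W_\Delta=(1-v)_+$ otherwise. By \eqref{eq:holder} and Lemma~\ref{lem:one},
\[
\ln\E\, e^{\lambda\Phi_K}\le\lambda\phi(0)+\E_\Delta\ln\E_v\,e^{-\lambda\min(|\Delta|,KW_\Delta)}\le\lambda\,\E\,\Phi_1 .
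\]

\emph{Induction.} We argue for any number $n$ of independent potentials satisfying (R1) and (R2); the value of $\sum_iq_i$ plays no part. Write $v=(v',v_n)$ and, correspondingly, $L=L'+L_n$. Let
\[
\Xi=\sup_{(p,g)\in\mathcal A}\,[\,g-KL'(p)-L_n(p)\,].
\]
For fixed $v'$, the one-candidate case applied to the pairs $(p_n,\,g-KL'(p))$ gives $\E_{v_n}e^{\lambda\Phi_K}\le e^{\lambda\E_{v_n}\Xi}$. For fixed $v_n$, the induction hypothesis applied to the pairs $((p_1,\dots,p_{n-1}),\,g-L_n(p))$ gives $\ln\E_{v'}e^{\lambda\Xi}\le\lambda\E_{v'}\Phi_1$. Combining these with \eqref{eq:holder},
\[
\ln\E\, e^{\lambda\Phi_K}\le\ln\E_{v'}e^{\lambda\E_{v_n}\Xi}\le\E_{v_n}\ln\E_{v'}e^{\lambda\Xi}\le\lambda\,\E\,\Phi_1 .\qedhere
\]
\end{proof}

\section{Lemmas for Section~\ref{sec:pl}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:best}]
Let $Q(x)$ be the number of potentials above $x$. Then $v\cdot S^*=\int_0^\infty\min(Q(x),k)\,dx$ and $\sum_i(v_i-1)_+=\int_1^\infty Q(x)\,dx$. Hence
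\[
L(S^*)=\int_0^1(k-Q(x))_+\,dx+\int_1^\infty(Q(x)-k)_+\,dx .
\]
For a given $x$, let $\bar Q=\E Q(x)$, $U=|Q(x)-\bar Q|$ and $y=|\bar Q-k|$. We have $\bar Q\ge k$ for $x<1$ and $\bar Q\le k$ for $x>1$. So in both integrals the integrand is at most
\[
(U-y)_+\le\min\{U,\ U^2/y,\ U^4/y^3\}.
\]
As $Q(x)$ is a sum of independent Bernoulli variables, $\E U^2\le\bar Q$ and $\E U^4\le\bar Q+3\bar Q^2$.

If $|x-1|\le1/\kappa$, then (R1) gives $\bar Q\le2k$ and $y\ge k|x-1|/\kappa$. The expected integrand is at most $\min\{\sqrt{2k},\,14\kappa^3/(k|x-1|^3)\}$. Splitting at $|x-1|=k^{-1/2}$ bounds its integral by $2(\sqrt2+7\kappa^3)$.

For all other $x$ we have $y\ge k/\kappa^2$, and we use the bound $\bar Q/y$. For $x<1-1/\kappa$ it equals $1+k/y\le1+\kappa^2$. Over $x>1+1/\kappa$ its integral is at most $(\kappa^2/k)\sum_i\E(v_i-1)_+\le\kappa^3$, by (R2).
\end{proof}

The next proof interpolates a soft maximum, a method used for Gaussian processes in \cite{Cha,CR}.

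\begin{proof}[Proof of Lemma~\ref{lem:sudakov}]
Let $\Gamma$ be the expected maximum, and let $\theta=\sqrt{\ln m/(kr^2)}\le1$. We must show that $\theta\Gamma\ge c_1\ln m$, so we may assume $\theta\Gamma\le0.2\ln m$. For a set $I$ of candidates, define
\[
X^I_j=\sum_{i\in I}h^j_i(\xi_i-q_i),\qquad Z^I=\frac1m\sum_je^{\theta X^I_j},\qquad\nu^I_j=\frac{e^{\theta X_j^I}}{mZ^I},\qquad f(I)=\E\ln Z^I .
\]
Jensen's inequality gives $0\le f(I)\le\theta\,\E\max_jX^I_j\le\theta\Gamma$.

\emph{The distribution $\nu^I$ is spread out.} Let $\mathrm{Ent}$ denote Shannon entropy. The nonnegative quantity
\[
\ln m-\mathrm{Ent}(\nu^I)=\theta\sum_j\nu^I_jX^I_j-\ln Z^I
\]
has expectation at most $\theta\Gamma\le0.2\ln m$. If some $\nu^I_j\ge0.9$, then $\mathrm{Ent}(\nu^I)\le0.33+0.1\ln m\le0.6\ln m$. By Markov's inequality this has probability at most $1/2$, so $\E[1-\sum_j(\nu^I_j)^2]\ge1/20$. Let $V^I_i$ be the variance of $h^j_i$ when $j$ is drawn from $\nu^I$. Then
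\begin{equation}\label{eq:var}
\sum_iq_i\,\E V^I_i=\frac12\,\E\sum_{j,l}\nu^I_j\nu^I_l\,k\|h^j-h^l\|^2\ge\frac{kr^2}{40}.
\end{equation}

\emph{Adding one candidate.} For $i\notin I$, let
\[
\psi(z)=\ln\sum_j\nu^I_je^{zh^j_i}-z\sum_j\nu^I_jh^j_i .
\]
Since $\xi_i-q_i$ is centered and independent of $\nu^I$, we have $f(I\cup\{i\})-f(I)=\E\,\psi(\theta(\xi_i-q_i))$. For $|z|\le1$, tilting $\nu^I$ by $e^{zh^j_i}$ changes each probability, and hence any variance, by a factor between $e^{-2}$ and $e^2$. This has two consequences. First, $\psi''(z)\ge e^{-2}V^I_i$, and so $\psi(z)\ge z^2V^I_i/(2e^2)$. Second, $V^I_i\ge e^{-2}V_i^{I\cup\{i\}}$. With probability $q_i$ we have $\theta(\xi_i-q_i)\ge\theta/2$. So for every $I$ and every $i$, whether or not $i\in I$,
\[
f(I\cup\{i\})-f(I\setminus\{i\})\ge\frac{\theta^2q_i}{8e^4}\,\E V^I_i .
\]
By \eqref{eq:var}, these differences sum over $i$ to at least $\theta^2kr^2/(320e^4)=c_1\ln m$.

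\emph{Interpolation.} Let $I_s$ contain each candidate independently with probability $s$. Then
\[
\frac d{ds}\,\E f(I_s)=\E\sum_i\big[f(I_s\cup\{i\})-f(I_s\setminus\{i\})\big]\ge c_1\ln m .
\]
Integrating over $[0,1]$ gives $\theta\Gamma\ge f(\{1,\dots,n\})\ge c_1\ln m$.
\end{proof}

\section{Proofs for Particular Families}\label{app:examples}

We use the Gilbert--Varshamov bound: there are at least $e^{d/8}$ binary strings of length $d$ that differ pairwise in at least $d/4$ positions.

\begin{proof}[Proof of Theorem~\ref{thm:examples}(a)]
Round each of the at most $s$ multipliers upward to a grid of mesh $1/(s\sqrt k)$ that contains $1$. The resulting bias is still in the family, and each candidate's multiplier changes by at most $k^{-1/2}$. So $N(k^{-1/2})\le\big(m(1+s\sqrt k)\big)^s$. Hence $H=O(s\ln(mk))$, and Theorem~\ref{thm:upper} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples}(b)]
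The $1$-Lipschitz functions from $[0,1]^d$ to $[0,1]$ have entropy $O(\eps^{-d})$ at scale $\eps$ in the supremum norm \cite{KT}. So $\ln N(\eps)=O(\eps^{-d})$. Taking $\eps=k^{-1/(d+2)}$ in the definition of $H$ and applying Theorem~\ref{thm:upper} gives the upper bound.

For the lower bound, let $u=\lceil k^{1/(d+2)}\rceil$ and cut $[0,1]^d$ into $u^d$ equal cubes. On each cube, let the handicap be either zero or $1-1/\beta$ times the distance to the boundary of that cube. Every such choice defines a member of $\B$. The grid has $n^{1/d}$ points per side, and $n^{1/d}/u\to\infty$ as $k\to\infty$. So the nonzero option on any one cube has squared norm $(1+o(1))Au^{-d-2}$, where $A>0$ depends only on $d$ and $\beta$. For large $k$, the Gilbert--Varshamov bound now gives $\ln M(r)\ge u^d/8$ with $r=\sqrt A/(3u)$. Hence $\Hl=\Omega(k^{d/(d+2)})$, and Theorem~\ref{thm:lower} applies.
\end{proof}

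\begin{proof}[Proof of Theorem~\ref{thm:examples}(c)]
Let $k=16^J$ with $J$ large, let $d=4^J=\sqrt k$, and let $n\ge2k$ be a multiple of $k$.

For the first family, split the candidates into $d$ equal groups, each with an arbitrary multiplier in $[1/\beta,1]$. The handicap vectors form a $d$-dimensional cube, so comparing volumes gives $(c/\eps)^d\le N(\eps)\le(C/\eps)^d$ for $\eps\le1$. Thus $H=\Theta(\sqrt k\ln k)$. If we reserve $k/d$ places for each group, the committee picks the truly best $k/d$ members of each. Every group is an instance of our model with the same cutoff, so \eqref{eq:loss} and Lemma~\ref{lem:best} bound the loss by $Cd$. Theorem~\ref{thm:lower} gives the matching lower bound.

For the second family, take disjoint blocks of $4^{-j}n$ candidates for $j=1,\dots,J$, and split each block into $d$ equal groups. Each group has multiplier $1$ or $1/\beta$, and candidates outside the blocks have multiplier $1$. There are $2^{dJ}$ biases, so $H=O(dJ)$.

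Block $j$ by itself is an instance with the same cutoff and $k_j=4^{-j}k\ge d$ places. In the norm of that instance, the Gilbert--Varshamov bound gives $e^{d/8}$ biases with pairwise distances in $[r,2r]$, where $r=(1-1/\beta)/2$. Choose a subset $\Pc_j$ of even size with $cd\le\ln|\Pc_j|\le c_0dr^2$. Draw the bias on each block independently and uniformly from its set $\Pc_j$.

Fix a mechanism, and condition on the biases and potentials outside block $j$. The committee's choice within the block then maximizes its payoff in a mechanism for that block alone, in which the scores from outside are absorbed into the charge $\tau$. By Theorem~\ref{thm:packing}, block $j$ contributes at least $cd$ to $\E L(p)$ on average over its bias. Summing over blocks, some bias in the family has $\E L(p)\ge cdJ$. So $\Opt(\B)\ge cdJ-C$. On the other hand, Theorem~\ref{thm:upper} gives $\Opt(\B)\le C(H+\ln k)$. Therefore both $H$ and $\Opt(\B)$ are $\Theta(dJ)=\Theta(\sqrt k\ln k)$.
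\end{proof}

\end{document}
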